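\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FWER}{\mathrm{FWER}}

\title{\textbf{Differential Step-Down Thresholding Is Asymptotically Minimax on Logarithmic Average in Light-Tailed Stationary Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the guarantees of Kharin's dithered differential step-down thresholding (DSDT) algorithm extend when the extreme value assumptions on the noise are removed. Fix a marginal distribution with a finite mean, an unbounded right tail and a hazard rate tending to infinity, such as the normal one. No model order estimator is consistent for all absolutely regular noise sequences with this marginal, even if there is at most one signal and its margin over the noise diverges. Nevertheless, for every stationary noise with this marginal and a vanishing fraction of signals, the family-wise error rate of DSDT tends to zero along grid sizes of logarithmic density one. We then count errors on the event that the signals are separated from each other and from the noise by more than the threshold step $\Delta$, and we average this risk logarithmically over cubic grids in $\Z^p$ with at most $M$ points. For sufficiently sparse signals, the asymptotic minimax risk over all estimators and all stationary noises with the given marginal is $c_p b_M/(\Delta\ln M)$. Here $b_M$ is the upper $1/M$ quantile, $c_1=\ln4$, $c_2=8\ln2-4$, and $c_p\uparrow2$. For strongly mixing sequences, the constant $\ln 4$ becomes $1$. DSDT with one dither attains both constants.
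\end{abstract}

\noindent\textbf{Keywords:} family-wise error rate; logarithmic averaging; minimax lower bound; model order selection; stationary random field.

\medskip
\noindent\textbf{MSC 2020:} 60G70, 62C20, 60G10, 62G32.

\section{Introduction}
This paper concerns the limits of counting signals in dependent noise without a detection threshold. The dithered differential step-down thresholding (DSDT) algorithm of \citet{Kharin} descends a randomly shifted grid of thresholds with step $\Delta$ and stops when two statistics fall into one cell. Kharin proves consistency without a detection threshold under Leadbetter's mixing condition, a positive extremal index, an extreme value limit, and a condition forcing the two largest noise values together. He accelerates convergence by using $K$ dithers: for independent normal noise on $M$ points, the false alarm probability is $O((\ln M)^{-K/2})$. We ask what survives under stationarity alone, and whether another estimator can do better there.

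Consistency along all grid sizes turns out to be impossible for every estimator. The bad sizes are rare, however, and their total logarithmic weight can be computed. For normal marginals and sparse signals on a one-dimensional grid, the logarithmically averaged risk of Section~\ref{secmodel} has the asymptotic minimax value
\[
\frac{\ln4}{\Delta}\sqrt{\frac{2}{\ln M}}\quad\text{over stationary noise},\qquad
\frac{1}{\Delta}\sqrt{\frac{2}{\ln M}}\quad\text{over strongly mixing noise}.
\]
One dither attains both values. In these classes, neither additional dithers nor access to the full data improves even the leading constant. Only the marginal distribution is prescribed here; our lower bounds say nothing about the subclass of jointly Gaussian noise.

The mechanism is as follows. A false alarm requires a threshold exceeded by exactly one noise value. We fix the threshold and let the search grid grow. The logarithmic time during which exactly one exceedance is visible has mean at most
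\begin{equation}\label{cp}
c_p=\sum_{j\ge0}\frac{p}{p+j}\,2^{-j}
\end{equation}
in dimension $p$, with equality for exceedances on a cubic lattice. For the lower bound, we construct a noise that spends this time at successive levels about $\Delta$ apart, and whose isolated exceedances cannot be told from signals.

We now turn to earlier work. Spacing rules for counting outliers and spikes appear in \citet{Burridge} and \citet{Passemier}. For i.i.d.\ samples of size $n$, the expected top spacing is $n$ times the increment of the expected maximum, so its logarithmic sum telescopes \citep{David}. The probability that a discrete i.i.d.\ sample has a unique maximum may oscillate \citep{Bruss1990,Bruss2003}, and \citet{Mori} applied logarithmic averaging to that problem. Maxima of dependent sequences with extremal index zero are studied by \citet{Doukhan}, whose examples show that a marginal tail can be hidden from the sample maximum. Our construction uses this effect. The closest result to our upper bound is Lemma~2 of \citet{Kharin}, which compares the maxima of two half-samples under extreme value assumptions. We know of no earlier minimax result for this problem over general stationary or mixing noise.

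Under the tail and sparsity conditions stated below, we obtain: (i) inconsistency of every estimator for some absolutely regular noise; (ii) a non-asymptotic false alarm bound for every integrable stationary noise; (iii) consistency of DSDT along sizes of logarithmic density one; (iv) the minimax constant $c_p$ in every dimension, with a lower bound that holds even for a known noise law; and (v) the minimax constant $1$ for strongly mixing sequences.

\section{Problem Formulation and Algorithm}

\subsection{Observation Model and Risk}\label{secmodel}
Fix $p\ge1$ and $\Delta>0$. On the search grid $Q_n=\{1,\dots,n\}^p$, $n\ge3$, we observe
\[
V_i=d_i+\eps_i,\qquad i\in Q_n .
\]
The noise $(\eps_i)_{i\in\Z^p}$ is strictly stationary, and its law does not depend on $n$. Write $\eps_n^*=\max_{i\in Q_n}\eps_i$. The shifts $d_i\ge0$ are deterministic and may depend on $n$. The signals occupy $S=\{i:d_i>0\}$, and the model order $\nu=|S|$ is at most a given number $\nu_n\le n^p-2$. The two largest statistics outside $S$ are $V^N_{(1)}\ge V^N_{(2)}$.

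Let $\Omega$ be the event that the values $V_i$, $i\in S$, differ pairwise by more than $\Delta$ and all exceed $V_{(1)}^N+\Delta$. It is the sure event if $\nu=0$. Apart from the order of the signals, this is the separation event $\Omega_S\cap\Omega_D$ of \citet{Kharin} without a floor threshold.

An \emph{estimator} $\hat\nu$ is any sequence of measurable, possibly randomized, functions of the data, one for each $n$. Its risk and its logarithmically averaged risk are
\[
R_n(\hat\nu)=\sup_{d:\ \nu\le\nu_n}\Pr\big(\{\hat\nu\ne\nu\}\cap\Omega\big),\qquad
\bar R_N(\hat\nu)=\frac1{\ln N}\sum_{n=3}^N\frac{R_n(\hat\nu)}{n}.
\]
The ordinary risk satisfies $\Pr(\hat\nu\ne\nu)\le R_n+\Pr(\Omega^c)$. Throughout, $M=N^p$, so that $\bar R_N\ln M=\sum_{n=3}^N(p/n)R_n$.

\subsection{Algorithm}
Given an offset $\xi$, the thresholds $u\in\xi+\Delta\Z$ divide the line into cells $[u,u+\Delta)$. DSDT starts above the data and visits the cells downwards. It stops at the first cell containing at least two statistics or the smallest statistic. It selects the statistics above that cell and returns their number. This is the version in Corollaries~1 and~3 of \citet{Kharin}.

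The estimator $\hat\nu_K$, $1\le K\le\infty$, uses $K$ independent $\mathrm{Unif}(0,\Delta)$ offsets and keeps the smallest selected set. By a \emph{step-down estimator} we mean any $\hat\nu_K$, or the undithered algorithm on the fixed grid $\Delta\Z$. A false alarm is the selection of a site outside $S$. We write $\FWER_n$ for the supremum of its probability over shifts with $\nu\le\nu_n$. The following facts are implicit in Kharin's Lemma~5 and Theorem~2.

\begin{lemma}\label{basic}
For a step-down estimator with first offset $\xi$, a false alarm implies that $(V^N_{(2)},V^N_{(1)}]$ meets $\xi+\Delta\Z$. Moreover, $R_n\le\FWER_n$.
\end{lemma}
\begin{proof}
If the interval contains no threshold, its endpoints lie in one cell, and the first run stops at that cell or earlier. On $\Omega$, each signal is alone in a cell above the noise, so every run selects all signals. An error on $\Omega$ is therefore a false alarm.
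\end{proof}

\section{Assumptions and preliminary results}

\subsection{Marginal distribution and sparsity}
Let $F$ be the marginal distribution function of the noise, and let $\bar F=1-F$.

\begin{assumption}\label{tail}
$F$ has a finite mean and a density $f$, $\bar F>0$ everywhere, and the hazard rate $h=f/\bar F$ satisfies $h(u)\to\infty$ as $u\to\infty$.
\end{assumption}

Normal and half-normal distributions qualify. Define $b_M$ by $\bar F(b_M)=1/M$. Then $b_M\to\infty$, and the identities $\ln M=\int_{-\infty}^{b_M}h$ and $\bar F=f/h$ give
\begin{equation}\label{quant}
b_M=o(\ln M),\qquad M\int_{b_M}^\infty\bar F(u)\,du\to0 .
\end{equation}
Put $\alpha_N=\sum_{n=3}^N\nu_n n^{-p-1}$.

\begin{assumption}\label{sparse}
$\nu_n\ge1$ for all $n\ge3$, and $\alpha_N=o(b_M)$.
\end{assumption}

It suffices that $1\le\nu_n\le n^p/\ln^2n$.

\subsection{The two nearest exceedances}
Use the norm $\|x\|=2\max_j|x_j|$, whose ball of radius $t$ is a cube of side $t$. Let $\Xi$ be a stationary random subset of $\Z^p$, and let $U$ be independent and uniform on $[0,1)^p$. Let $T_1\le T_2$ be the distances from $U$ to the two nearest points of $\Xi$, set to $\infty$ if the points do not exist. A cube of integer side $n$ centered at $U$ almost surely meets $\Z^p$ in a translate of $Q_n$. Hence
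\begin{equation}\label{count}
\Pr(|\Xi\cap Q_n|\ge j)=\Pr(T_j\le n),\qquad j=1,2.
\end{equation}

The next lemma extends the return-time decomposition of \citet{Kac} along rays. Its dilation idea is familiar from the study of empty-space distributions \citep{Hansen}.

\begin{lemma}\label{geom}
On $\{\Xi\ne\emptyset\}$ there is an almost surely finite random variable $\Lambda$ such that $T_1+T_2\le2\Lambda$ and
\[
\Pr(T_1\le t\mid\Lambda=\lambda)=\min(t/\lambda,1)^p,\qquad t\ge0 .
\]
Consequently, $\E[p\ln(T_2/T_1)\mid\Lambda=\lambda]\le c_p$.
\end{lemma}
\begin{proof}
For $z\in\Xi$, let $C_z$ be the set of points of $\mathbb R^p$ whose nearest point in $\Xi$ is $z$, with ties resolved lexicographically. This cell is star-shaped about $z$. Indeed, if $x\in C_z$, $y$ lies on the segment $[z,x]$, and $z'\in\Xi\setminus\{z\}$, then
\[
\|y-z'\|\ge\|x-z'\|-\|x-y\|\ge\|x-z\|-\|x-y\|=\|y-z\|.
\]
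Equality throughout forces a tie at $x$, which $z$ wins.

For $x\in C_z\setminus\{z\}$, let $\Lambda(x)$ be the length of the part of $C_z$ on the ray from $z$ through $x$. Put $\Lambda=\Lambda(U)$. Sum over the cell containing $U$ and translate its center to the origin. For measurable $g\ge0$, stationarity gives
\begin{align*}
\E[g(T_1,\Lambda);\,\Xi\ne\emptyset]
&=\E\Big[\mathbf 1_{\{0\in\Xi\}}\int_{C_0}g(\|x\|,\Lambda(x))\,dx\Big]\\
&=\E\Big[\mathbf 1_{\{0\in\Xi\}}\int\!\!\int_0^{\Lambda_\theta}g(t,\Lambda_\theta)\,pt^{p-1}\,dt\,\varsigma(d\theta)\Big].
\end{align*}
Here $\varsigma$ is the cone measure on the unit sphere, and $\Lambda_\theta$ is the length of $C_0$ in direction $\theta$. Taking $g=1$ shows that $\Lambda_\theta<\infty$ almost everywhere. The formula then gives $\Lambda<\infty$ and the stated conditional law.

Let $U\in C_z$, and take $y$ on the ray from $z$ through $U$ with $\|y-z\|=\lambda'>\Lambda$. Then $y\in C_{z'}$ for some $z'\ne z$, so $\|y-z'\|\le\lambda'$. Thus $T_2\le\|U-z'\|\le(\lambda'-T_1)+\lambda'$. Let $\lambda'\downarrow\Lambda$.

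Finally, $T_1/\Lambda$ has conditional density $py^{p-1}$ on $(0,1)$, and integration by parts gives
\begin{equation}\label{cpint}
p\int_0^1py^{p-1}\ln\frac{2-y}{y}\,dy=1+p\int_0^1\frac{y^p}{2-y}\,dy=c_p .
\end{equation}
This proves the last assertion.
\end{proof}

\subsection{Noise with prescribed exceedance patterns}
A field is a \emph{Bernoulli shift} if it is a translation-equivariant measurable function of an i.i.d.\ field. Such fields are stationary and ergodic. For $p=1$, let $\beta(r)$ be the total variation distance between the joint law of $(\eps_i)_{i\le0}$ and $(\eps_i)_{i\ge r}$ and the product of their laws. The noise is \emph{absolutely regular} if $\beta(r)\to0$. This implies \emph{strong mixing}, which means that $\Pr(A\cap B)-\Pr(A)\Pr(B)\to0$ uniformly over events $A$ and $B$ determined by these two half-sequences \citep{Bradley}.

Let $F$ satisfy Assumption~\ref{tail}. Fix levels $u_1<v_1<u_2<v_2<\cdots$ tending to infinity, with $F(u_1)>0$ and $h\ge1$ on $[u_1,\infty)$. Fix integers $3\le N_1<N_2<\cdots$ and numbers $\bar\rho_k>0$ such that
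\begin{equation}\label{cond}
\bar\rho_k\le(v_k-u_k)\bar F(v_k),\qquad N_k^p\sum_{j>k}\bar\rho_j\to0 .
\end{equation}
A \emph{pattern} $\Pi_k$ is a stationary random subset of $\Z^p$ with intensity $\rho_k=\Pr(0\in\Pi_k)\le\bar\rho_k$. A \emph{lattice of period $L$} is a uniformly shifted copy of $L\Z^p$. An \emph{independent pattern} contains each site independently with probability $\rho_k$; the empty pattern is allowed.

\begin{lemma}\label{layers}
There are numbers $\gamma_k\to0$, not depending on the patterns, with the following property. For any patterns $\Pi_1,\Pi_2,\dots$ there are a Bernoulli shift $\eps$ with marginal $F$ and fields $X^{(k)}$, $k\ge2$, such that:

(a) The law of $X^{(k)}$ depends on the patterns only through $\Pi_1,\dots,\Pi_{k-1}$. Its marginal is $F$ conditioned on $(-\infty,u_k)$, and $\Pr(\max_{Q_{N_k}}X^{(k)}>v_{k-1})\le\gamma_k$.

(b) Conditionally on an event of probability at least $1-\gamma_k$, the noise on $Q_{N_k}$ is distributed as $X^{(k)}$ with its values on an independent copy of $\Pi_k$ replaced by independent $\mathrm{Unif}(u_k,v_k)$ variables.

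(c) If $p=1$ and each $\Pi_k$ is an independent pattern, then $\eps$ is absolutely regular.
\end{lemma}
\begin{proof}
We place the mass of $F$ that the patterns do not use into rare, very large clusters. Let $\mu_k=\mathrm{Unif}(u_k,v_k)$. Let $F_k$ be the measure with density $f/F(u_{k+1})$ on $[u_k,u_{k+1})$. Its mass $\pi_k=1-F(u_k)/F(u_{k+1})$ is less than one and is summable in $k$. By \eqref{cond} and $f\ge\bar F$, we have $\rho_k\mu_k\le F_k$. With $q_k=(\pi_k-\rho_k)/(1-\rho_k)\le\pi_k$, we can therefore write
\begin{equation}\label{split}
F_k=q_k\tilde\mu_k+(1-q_k)\rho_k\mu_k
\end{equation}
for a probability measure $\tilde\mu_k$ on $[u_k,u_{k+1})$.

For each $k\ge1$ and $z\in\Z^p$, draw independently a uniform variable $W_{k,z}$, a flag that is raised with probability $q_k$, a copy $\Pi_{k,z}$ of $\Pi_k$, and values $Y_{k,z}\sim\mu_k$ and $\tilde Y_{k,z}\sim\tilde\mu_k$. Put $B_k=2^{k+1}pN_{k+1}$, and let $z_k(i)$ maximize $W_{k,z}$ over $z\in i+Q_{B_k}$. Define layer $k$ by
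\[
\eps_{k,i}=\begin{cases}
\tilde Y_{k,i}&\text{if $z_k(i)$ is flagged in layer $k$},\\
Y_{k,i}&\text{if it is not flagged and } i-z_k(i)\in\Pi_{k,z_k(i)},\\
-\infty&\text{otherwise}.
\end{cases}
\]
Let layer $0$ be an independent i.i.d.\ field with law $F$ conditioned on $(-\infty,u_1)$. Set $\eps_i=\sup_{j\ge0}\eps_{j,i}$ and $X_i^{(k)}=\max_{j<k}\eps_{j,i}$. By \eqref{split}, for $u_k\le x<u_{k+1}$,
\[
\Pr(\eps_i\le x)=\frac{F(x)}{F(u_{k+1})}\prod_{j>k}\frac{F(u_j)}{F(u_{j+1})}=F(x).
\]
The same computation applies for $x<u_1$, and the finite products give the marginal of $X^{(k)}$. The construction commutes with translations, so $\eps$ is a Bernoulli shift.

Let $E_k$ be the event that $z_k(\cdot)$ is constant and unflagged on $Q_{N_{k+1}}$. The cubes $i+Q_{B_k}$, $i\in Q_{N_{k+1}}$, have a union of side $B_k+N_{k+1}-1$ and an intersection of side $B_k-N_{k+1}+1$. The function $z_k$ is constant if the maximizer over the union lies in the intersection. Hence $\Pr(E_k^c)\le2pN_{k+1}/B_k+q_k\le2^{-k}+\pi_k$. Put
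\[
\gamma_k=\sum_{j\ge k-1}(2^{-j}+\pi_j)+N_k^p\sum_{j>k}\bar\rho_j .
\]
On $E_{k-1}$ we have $X^{(k)}\le v_{k-1}$ throughout $Q_{N_k}$, which proves (a).

For (b), intersect $E_k$ with the event that all layers $j>k$ equal $-\infty$ on $Q_{N_k}$. Layer $j$ violates this with probability at most $\Pr(E_j^c)+N_k^p\rho_j$, so the intersection has probability at least $1-\gamma_k$. It is independent of the lower layers and of all $\Pi_{k,z}$ and $Y_{k,z}$. Stationarity of $\Pi_k$ now gives (b).

For (c), let $\chi_{k,i}$ indicate that $z_k(i)$ is flagged. The pairs $(z_k(i),i-z_k(i))$ are distinct for distinct $i$. Thus, given all $W$'s and flags, the indicators of $i-z_k(i)\in\Pi_{k,z_k(i)}$ are independent with mean $\rho_k$. So $\eps$ is a coordinatewise function of an i.i.d.\ sequence and of $\chi_1,\chi_2,\dots$, all mutually independent. Total variation is subadditive over products, whence $\beta(r)\le\sum_k\beta_{\chi_k}(r)$.

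Resample $W_{k,z}$ and the flags for $z\le B_k$. The resulting copy of $(\chi_{k,i})_{i\ge1}$ is independent of $(\chi_{k,i})_{i\le0}$ and agrees with the original for $i\ge B_k$. Since $\Pr(z_k(i+1)\ne z_k(i))=2/(B_k+1)$, the expected number of distinct $z_k(i)$ with $1\le i<B_k$ is at most $3$. Both copies therefore vanish on this range, except with probability at most $6q_k$. It follows that $\beta(r)\le6\sum_{k:B_k>r}\pi_k\to0$.
\end{proof}

We shall use part (b) in two ways. Let $k\ge2$ and $3\le n\le N_k$, and let $X$ be the restriction of $X^{(k)}$ to $Q_n$. Take a random site $J\in Q_n$ and $Y\sim\mathrm{Unif}(u_k,v_k)$, with $X,J,Y$ independent. Let $V^*$ be $X$ with $X_J$ replaced by $Y$. Put $s_n=\Pr(|\Pi_k\cap Q_n|=1)$. If $s_n>0$, we give $J$ the conditional law of this single point; otherwise $J$ is uniform. For independent patterns, $J$ is always uniform. For every estimator and every Borel set $A$,
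\begin{align}
\Pr(\hat\nu(\eps|_{Q_n})\ne0)&\ge(1-\gamma_k)\,s_n\Pr(\hat\nu(V^*)\ne0),\label{null}\\
\Pr(\eps|_{Q_n}\in A)&\ge(1-\gamma_k)\Pr(\Pi_k=\emptyset)\Pr(X\in A).\label{alt}
\end{align}
Below, $e_j$ denotes the unit vector at site $j$.

\section{Consistency Analysis}
We first show that no change of algorithm extends Theorem~4(a) of \citet{Kharin} to all mixing noise with a light-tailed marginal.

\begin{theorem}\label{incons}
Let $F$ satisfy Assumption~\ref{tail}. For every estimator there are a Bernoulli shift noise with marginal $F$ and shifts with $\nu\le1$ such that $\Pr(\Omega)\to1$ for every fixed $\Delta$, while
\[
\limsup_{n\to\infty}\Pr(\hat\nu\ne\nu)\ge1/2 .
\]
If $p=1$, the same holds for an absolutely regular noise, with $1/(1+e)$ in place of $1/2$.
\end{theorem}
\begin{proof}
Take $u_k=a+k^2$ and $v_k=u_k+k$ for a large constant $a>0$. Choose $N_k\ge3$ with $N_k^{-p}\le\bar F(v_k)$ and $N_{k+1}\ge2^kN_k$. Then \eqref{cond} holds with $\bar\rho_k=N_k^{-p}$.

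For the first assertion, let $\Pi_k^+$ be a lattice of period $N_k$ and put $s=1$. For the second, let $\Pi_k^+$ be an independent pattern of intensity $1/N_k$ and put $s=e^{-1}$. In both cases, $\Pi_k^+$ has exactly one point in $Q_{N_k}$ with probability at least $s$, and that point is uniform.

Set $\Pi_1=\emptyset$. We choose each further pattern, and the shifts at $n=N_k$, inductively. At all other sizes there are no signals. With $J$ uniform, the number $\phi_k=\Pr(\hat\nu(V^*)\ne0)$ at $n=N_k$ is determined by the earlier patterns.

If $\phi_k\ge1/(1+s)$, choose $\Pi_k=\Pi_k^+$ and $d=0$. By \eqref{null}, the error probability is at least $(1-\gamma_k)s/(1+s)$.

Otherwise choose $\Pi_k=\emptyset$. Since $Y$ is uniform on an interval of length $k$, the laws of $V^*$ and $X+Ye_J$ differ in total variation by at most $\E|X_J|/k\le\E|\eps_0|/(kF(u_1))$. Hence there are $j\in Q_n$ and $y\in[u_k,v_k]$ with
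\[
\Pr(\hat\nu(X+ye_j)=0)\ge s/(1+s)-O(1/k).
\]
Take $d=ye_j$. By \eqref{alt}, the error probability is at least $s/(1+s)-o(1)$. Also, \eqref{alt} and Lemma~\ref{layers}(a) show that $\eps^*_n\le v_{k-1}=u_k-k$ with probability $1-o(1)$. On this event $V_j-V^N_{(1)}\ge k+\eps_j$, so $\Pr(\Omega)\to1$.

All bounds hold whatever patterns are chosen later. This completes the proof.
\end{proof}

The next theorem limits the frequency of such failures.

\begin{theorem}\label{finite}
Let the noise be stationary with a finite mean. For every step-down estimator and all integers $5\le m\le N$,
\[
\sum_{n=m}^N\frac pn\,\FWER_n\le C_m\Big(1+\frac{\E\eps_N^*-\E\eps_1^*}{\Delta}\Big)+2pm^p\alpha_N,
\qquad C_m=\frac{mc_p+3p}{m-4}.
\]
\end{theorem}
\begin{proof}
We first remove the dependence on $S$. Fix $n\ge m$ and put $n'=n-\lfloor n/m\rfloor$. Let $Z$ be independent and uniform on $\{0,\dots,\lfloor n/m\rfloor\}^p$, so that $Z+Q_{n'}\subset Q_n$. By stationarity, the array $(\eps_{Z+i})_{i\in Q_{n'}}$ is independent of $Z$. Let $i_1,i_2\in Q_{n'}$ be the positions of its two largest entries, with lexicographic tie-breaking, and let $\eps''$ be its second largest entry. Then
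\[
\Pr(Z+i_1\in S\text{ or }Z+i_2\in S)\le2\nu_n(m/n)^p .
\]
Outside this event, $\eps''\le V_{(2)}^N\le V_{(1)}^N\le\eps_n^*$.

For a level $u$, define $T_1,T_2,\Lambda$ from $\Xi_u=\{i:\eps_i\ge u\}$. By \eqref{count},
\[
\Pr(\eps''<u\le\eps_n^*)=\Pr(T_1\le n)-\Pr(T_2\le n')\le\Pr\big(T_1\le n<\tfrac m{m-1}T_2\big).
\]
The law of the first offset $\xi$ does not depend on $n$. Lemma~\ref{basic} and a union bound over thresholds therefore give
\begin{equation}\label{levels}
\sum_{n=m}^N\frac pn\FWER_n\le\E\sum_{u\in\xi+\Delta\Z}\Sigma(u)+2pm^p\alpha_N,
\end{equation}
where
\[
\Sigma(u)=\E H,\qquad H=\sum_{n=m}^N\frac pn\mathbf 1\big\{T_1\le n<\tfrac m{m-1}T_2\big\}.
\]
If $\Xi_u=\emptyset$, then $H=0$. Otherwise, bound the first nonzero term by $p/m$ and the remaining terms by an integral. This yields
\begin{equation}\label{H}
H\le\frac pm+p\ln\frac{m}{m-1}+p\ln\frac{T_2}{T_1}\le\frac{3p}m+p\ln\frac{T_2}{T_1}.
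\end{equation}
We claim that
\begin{equation}\label{sigma}
\Sigma(u)\le C_m\Pr(1<T_1\le N)=C_m\Pr(\eps_1^*<u\le\eps_N^*).
\end{equation}
The equality follows from \eqref{count}. For the inequality, condition on $\Lambda=\lambda$ and apply Lemma~\ref{geom} in three cases.

If $\lambda\le m/4$, then $\frac m{m-1}T_2\le\frac52\lambda<m$, so $H=0$.

If $m/4<\lambda\le N$, then $\E[H\mid\lambda]\le c_p+3p/m$ by \eqref{H}, whereas $\Pr(1<T_1\le N\mid\lambda)=1-\lambda^{-p}\ge1-4/m$.

If $\lambda>N$, then
\[
\E[H\mid\lambda]\le\sum_{n\le N}\frac{pn^{p-1}}{\lambda^p}\le\Big(1+\frac pN\Big)\frac{N^p}{\lambda^p},
\qquad \Pr(1<T_1\le N\mid\lambda)=(1-N^{-p})\frac{N^p}{\lambda^p}.
\]
Since $c_p\ge1$ and $N\ge m$, the ratio is again at most $C_m$. This proves \eqref{sigma}.

The interval $(\eps_1^*,\eps_N^*]$ contains at most $1+(\eps_N^*-\eps_1^*)/\Delta$ thresholds. Substituting \eqref{sigma} into \eqref{levels} completes the proof.
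\end{proof}

A set $D\subset\mathbb N$ has logarithmic density one if $\sum_{n\in D,\,n\le N}1/n\sim\ln N$.

\begin{corollary}\label{density}
Let the noise be stationary with a finite mean and $\E e^{t\eps_0}<\infty$ for all $t>0$, as is the case under Assumption~\ref{tail}. Let $\nu_n=o(n^p)$. For every step-down estimator, $\FWER_n\to0$ along a set of logarithmic density one. Along this set, $\Pr(\hat\nu\ne\nu)\to0$ for all shifts with $\nu\le\nu_n$ and $\Pr(\Omega)\to1$.
\end{corollary}
\begin{proof}
For every $t>0$, Jensen's inequality gives $\E\eps_N^*\le t^{-1}(\ln M+\ln\E e^{t\eps_0})$. Hence $\E\eps_N^*=o(\ln N)$. Also $\alpha_N=o(\ln N)$. Theorem~\ref{finite} yields $\sum_{n\le N}\FWER_n/n=o(\ln N)$. Each set $\{n:\FWER_n>1/j\}$ thus has logarithmic density zero, and the usual diagonal selection gives the first assertion. The second follows from Lemma~\ref{basic}.
\end{proof}

\section{Convergence analysis}
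We now identify the exact averaged rate. Put
\[
r_N=\frac{b_M}{\Delta\ln M},\qquad M=N^p .
\]
Mixing rules out lattice-like exceedances and improves the constant of Lemma~\ref{geom}.

\begin{lemma}\label{mix}
Let $p=1$, and let the noise be strongly mixing and satisfy Assumption~\ref{tail}. For $\Xi_u=\{i:\eps_i\ge u\}$, we have $\limsup_{u\to\infty}\E\ln(T_2/T_1)\le1$.
\end{lemma}
\begin{proof}
The first part is the standard exponential limit argument for mixing maxima; compare \citet{Doukhan}. By ergodicity, $\Xi_u\ne\emptyset$ almost surely. By Lemma~\ref{geom}, we can choose $\ell=\ell(u)$ with $\Pr(T_1>\ell)=e^{-1}$. Since $\Pr(T_1\le t)\le t\bar F(u)$, we have $\ell\to\infty$.

The stationary point process $(\Xi_u-U)/\ell$ leaves a given interval of length $t$ empty with probability
\[
g_u(t)=\Pr(T_1>t\ell)=\E(1-t\ell/\Lambda)_+ .
\]
The events that finitely many fixed, positively separated intervals are empty are asymptotically independent. Indeed, given $U$, they concern blocks of the noise whose mutual distances diverge, and each conditional probability varies with $U$ by at most $\bar F(u)$.

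The functions $g_u$ are bounded, monotone and convex. Every sequence $u\to\infty$ thus has a subsequence along which $g_u\to g$ pointwise, with $g$ continuous on $(0,\infty)$. Considering $[0,s]$ and $[s+\delta,s+\delta+t]$ gives
\[
0\le g(s)g(t)-g(s+\delta+t)\le g(s)-g(s+\delta).
\]
Letting $\delta\downarrow0$ and using $g(1)=e^{-1}$, we find $g(t)=e^{-t}$.

Place $r$ separated intervals of length $t/(r+1)$ in $[-t/2,t/2]$. If $T_2>t\ell$, at most one of them is occupied. Letting first $u$ and then $r$ tend to infinity gives
\[
\limsup_{u\to\infty}\Pr(T_2>t\ell)\le(1+t)e^{-t}.
\]
So $(T_1,T_2)/\ell$ is tight as $u\to\infty$. In any weak limit $(\tau_1,\tau_2)$, the variable $\tau_1$ is standard exponential, and $\tau_2\ge\tau_1$ is stochastically bounded by a $\mathrm{Gamma}(2,1)$ variable. Hence $\E\ln(\tau_2/\tau_1)\le\Gamma'(2)-\Gamma'(1)=1$. Finally, $0\le\ln(T_2/T_1)\le\ln(2\Lambda/T_1)$ with $T_1/\Lambda$ uniform on $(0,1)$, which supplies uniform integrability.
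\end{proof}

\begin{theorem}\label{upper}
Suppose Assumptions~\ref{tail} and~\ref{sparse} hold, and let $\hat\nu$ be a step-down estimator.

(a) For every stationary noise, $\limsup_{N\to\infty}\bar R_N(\hat\nu)/r_N\le c_p$.

(b) If $p=1$ and the noise is strongly mixing, then $\limsup_{N\to\infty}\bar R_N(\hat\nu)/r_N\le1$.

Both bounds also hold with $\FWER_n$ in place of $R_n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{basic}, it suffices to treat $\FWER_n$. Fix $m\ge5$. The terms with $n<m$ and the term $2pm^p\alpha_N$ are $o(b_M)$.

(a) By \eqref{quant}, $\E\eps_N^*\le b_M+M\int_{b_M}^\infty\bar F=b_M+o(1)$. Theorem~\ref{finite} bounds the upper limit by $C_m$. Let $m\to\infty$.

(b) By \eqref{H} and Lemma~\ref{mix}, there is a level $u_*$, independent of $N$, such that $\Sigma(u)\le1+4/m$ for $u\ge u_*$. By \eqref{sigma}, $\Sigma(u)\le C_m\min(F(u),N\bar F(u))$. For any offset, the thresholds outside $[u_*,b_N]$ therefore contribute to \eqref{levels} at most
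\[
C_m\Big(2+\frac1\Delta\int_{-\infty}^{u_*}F+\frac N\Delta\int_{b_N}^\infty\bar F\Big)=O(1).
\]
The other thresholds contribute at most $(1+4/m)b_N/\Delta+O(1)$. Divide by $b_N/\Delta$, and let first $N$ and then $m$ tend to infinity.
\end{proof}

Our main result is that no estimator improves either constant.

\begin{theorem}\label{lower}
Let $F$ satisfy Assumption~\ref{tail}, and let $\nu_n\ge1$ for all $n\ge3$.

(a) There is a single Bernoulli shift noise with marginal $F$ for which every estimator, even one that knows the noise law, satisfies
\[
\liminf_{N\to\infty}\bar R_N(\hat\nu)/r_N\ge c_p .
\]

(b) If $p=1$, then for every estimator there is an absolutely regular noise with marginal $F$ for which $\liminf_{N\to\infty}\bar R_N(\hat\nu)/r_N\ge1$.
\end{theorem}
\begin{proof}
\emph{Choice of scales.} Choose $u_1$ with $F(u_1)>0$ and $h\ge\max(1,p\ln16/\Delta)$ on $[u_1,\infty)$. Put $h_k=\inf\{h(u):u\ge u_1+(k-1)\Delta\}$. Let $w=w_k$ be the largest positive integer with
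\[
2^{w^4+2w+1}\le e^{\Delta h_k/p}.
\]
Then $w_k$ is nondecreasing and tends to infinity. Define
\begin{gather*}
v_k=u_k+1/w,\qquad u_{k+1}=v_k+\Delta,\qquad \ell_k=\big\lceil\bar F(u_k+1)^{-1/p}\big\rceil,\\
N_k=2^{w^4+2w}\ell_k,\qquad \bar\rho_k=(2^w\ell_k)^{-p},\qquad
\mathcal L_k=\{2^j\ell_k:\ j\in\Z,\ w<j\le w+w^4\}.
\end{gather*}
The bound on the hazard rate gives $\ell_{k+1}\ge\frac12e^{\Delta h_k/p}\ell_k\ge N_k$. Consequently,
\[
\bar\rho_k\le2^{-w}\bar F(u_k+1)\le\frac{\bar F(v_k)}{w},\qquad
N_k^p\sum_{j>k}\bar\rho_j\le2^{-w}\sum_{j>k}\Big(\frac{\ell_{k+1}}{\ell_j}\Big)^p\le2^{1-w}.
\]
Thus \eqref{cond} holds.

The integer intervals $I_k=(\ell_k,N_k]$ are disjoint, and $I_k\subset[3,N]$ whenever $u_{k+1}+1\le b_M$. Since $u_k\sim k\Delta$, at least $(1-o(1))b_M/\Delta$ of them lie in $[3,N]$. It therefore suffices to choose patterns for which
\begin{equation}\label{goal}
\sum_{n\in I_k}\frac pnR_n\ge c-o(1),\qquad k\to\infty,
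\end{equation}
with $c=c_p$ in (a) and $c=1$ in (b).

\emph{Two testing inequalities.} We use Le Cam's comparison of a null hypothesis with a mixture of alternatives. For $n\in I_k$, let
\[
A_j=\{\max X\le v_{k-1},\ |X_j|\le w\},\qquad \psi_n=\Pr(\{\hat\nu(V^*)=0\}\cap A_J).
\]
By Lemma~\ref{layers}(a), $\Pr(A_J^c)\le\delta_k:=\gamma_k+\Pr(|\eps_0|>w)/F(u_1)\to0$. In the estimates below, $k$ is so large that $\delta_k<1$. Taking $d=0$ and using \eqref{null}, we obtain
\begin{equation}\label{test0}
R_n\ge(1-\gamma_k)\,s_n(1-\delta_k-\psi_n).
\end{equation}

Next, for a site $j$ and a real number $t$, put
\[
P_j(t)=\Pr\big(\{\hat\nu(X+te_j)=0\}\cap A_j\cap\{u_k<X_j+t\le v_k\}\big).
\]
This vanishes unless $t$ is positive and belongs to $[u_k-w,v_k+w]$, an interval of length at most $3w$. On the event defining $P_j(t)$, the shifted statistic exceeds all others by more than $u_k-v_{k-1}=\Delta$. So $\Omega$ holds and the estimator errs. Applying \eqref{alt} with $d=te_j$ gives
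\[
R_n\ge(1-\gamma_k)\Pr(\Pi_k=\emptyset)P_j(t).
\]
By Fubini's theorem and the substitution $y=X_j+t$, the mean of $\int P_J(t)\,dt$ over $J$ equals $(v_k-u_k)\psi_n=\psi_n/w$. Hence
\begin{equation}\label{test1}
R_n\ge(1-\gamma_k)\Pr(\Pi_k=\emptyset)\,\frac{\psi_n}{3w^2}.
\end{equation}

\emph{Proof of (a).} Let $\Pi_k$ be empty with probability $1/w$. Otherwise, let it be a lattice whose period is uniform on $\mathcal L_k$. This choice does not involve the estimator.

A lattice of period $L$ has exactly one point in $Q_n$ with probability $\sigma(n/L)$, where $\sigma(y)=(\min(y,2-y))_+^p$. Indeed, the coordinates are independent, and each has exactly one admissible value with probability $(\min(n/L,2-n/L))_+$. Since $\sigma(y)\le y\mathbf 1_{\{y<2\}}$ and the periods form a dyadic progression,
\[
s_n=\frac{1-1/w}{w^4}\sum_{L\in\mathcal L_k}\sigma(n/L)\le\frac4{w^4}.
\]
If $\psi_n>12/w$, then \eqref{test1} gives $R_n\ge(1-\gamma_k)4w^{-4}\ge(1-\gamma_k)s_n$. Otherwise we apply \eqref{test0}. In both cases,
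\begin{equation}\label{Rs}
R_n\ge(1-\gamma_k)(1-\delta_k-12/w)\,s_n,\qquad n\in I_k .
\end{equation}
Every $L\in\mathcal L_k$ satisfies $\ell_k/L\le2^{-w}$ and $N_k/L\ge2^w\ge2$. The function $\sigma(y)/y$ extends continuously to $[0,2]$. Thus, uniformly in $L\in\mathcal L_k$, Riemann sums give
\[
\sum_{n\in I_k}\frac pn\sigma(n/L)\longrightarrow p\int_0^2\frac{\sigma(y)}y\,dy
=1+p\int_0^1\frac{y^p}{2-y}\,dy=c_p,
\]
by \eqref{cpint}. Together with \eqref{Rs}, this proves \eqref{goal} with $c=c_p$.

\emph{Proof of (b).} We use independent patterns, so the noise is absolutely regular by Lemma~\ref{layers}(c). Set $\Pi_1=\emptyset$ and proceed inductively. Since $J$ is uniform, the numbers $\psi_n$, $n\in I_k$, are determined before $\Pi_k$ is chosen.

If $\sum_{n\in I_k}\psi_n/n\ge3w^2$, choose $\Pi_k=\emptyset$. Then \eqref{test1} gives $\sum_{n\in I_k}R_n/n\ge1-\gamma_k$.

Otherwise, consider the independent patterns of intensity $1/L$, $L\in\mathcal L_k$. For these,
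\[
s_n=s_n(L)=\frac nL\Big(1-\frac1L\Big)^{n-1}\le\frac{2n}Le^{-n/L}\le2\min\Big(\frac nL,\frac Ln\Big),
\]
so $\sum_{L\in\mathcal L_k}s_n(L)\le8$. Averaging over the $w^4$ values of $L$, we find one for which
\[
\sum_{n\in I_k}\frac{s_n(L)\psi_n}{n}\le\frac{8}{w^4}\cdot3w^2=\frac{24}{w^2}.
\]
Choose that pattern. We also have
\[
\sum_{n\in I_k}\frac{s_n(L)}n=\Big(1-\frac1L\Big)^{\ell_k}-\Big(1-\frac1L\Big)^{N_k}\ge1-2^{-w}-\exp(-2^w).
\]
Summing \eqref{test0} with weights $1/n$ proves \eqref{goal} with $c=1$.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} give the minimax statement.

\begin{corollary}\label{minimax}
Under Assumptions~\ref{tail} and~\ref{sparse}, let $\mathcal P$ be a class of noise laws with marginal $F$. Then
\[
\inf_{\hat\nu}\ \sup_{\mathcal P}\ \limsup_{N\to\infty}\frac{\bar R_N(\hat\nu)}{r_N}=
\begin{cases}
c_p&\text{if $\mathcal P$ consists of all stationary fields on $\Z^p$},\\
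1&\text{if $p=1$ and $\mathcal P$ consists of all strongly mixing sequences}.
\end{cases}
\]
The values are unchanged if the classes are restricted to Bernoulli shifts and to absolutely regular sequences, respectively. Every step-down estimator attains the infimum.
\end{corollary}

\textbf{Remark 1.} The supremum in $R_n$ includes signals whose realized margin is only slightly larger than $\Delta$, and the proof of Theorem~\ref{lower} uses them. These are signals that DSDT is guaranteed to retain. Theorem~\ref{incons}, in contrast, concerns the ordinary risk with a diverging margin.

\section{Extensions and Generalizations}
1. A floor detection threshold, even a data-dependent one, can only shrink the selected set. The bounds on $\FWER_n$ therefore hold with any floor. They also bound the false discovery rate.

2. Let $p=1$, let the noise be integer-valued, and take $\Delta=1$, $\xi=0$ and $\nu_n=0$. A false alarm is then exactly the event that the sample maximum is unique. For every integrable stationary integer-valued sequence with $\E\eps_N^*\to\infty$, Theorem~\ref{finite} gives
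\[
\sum_{n\le N}\frac1n\Pr(\text{the maximum of }\eps_1,\dots,\eps_n\text{ is unique})\le(\ln4+o(1))\,\E\eps_N^* .
\]

3. In Corollary~\ref{density}, one finite exponential moment is not enough. For i.i.d.\ exponential noise, the top spacing has the same exponential law for all $n$ \citep{David}. Without signals, the false alarm probability of $\hat\nu_K$ is then a positive constant.

\section{Conclusion}
For marginals satisfying Assumption~\ref{tail}, the extreme value conditions behind the consistency of DSDT cannot be replaced by mixing alone, whichever estimator is used. They can be dropped if a set of grid sizes of logarithmic density zero is discarded. For sparse signals and the logarithmically averaged risk on the separation event, the single-dither algorithm is asymptotically minimax. Its constant is $c_p$ for stationary fields and $1$ for strongly mixing sequences. The faster rates of multiple dithers therefore do not extend to either class.

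\begin{thebibliography}{99}
\bibitem[Bradley(2005)]{Bradley}
Bradley, R.~C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.}, 2, 107--144.

\bibitem[Bruss and Gr\"ubel(2003)]{Bruss2003}
Bruss, F.~T. and Gr\"ubel, R. (2003). On the multiplicity of the maximum in a discrete random sample. \emph{Ann. Appl. Probab.}, 13, 1252--1263.

\bibitem[Bruss and O'Cinneide(1990)]{Bruss1990}
Bruss, F.~T. and O'Cinneide, C.~A. (1990). On the maximum and its uniqueness for geometric random samples. \emph{J. Appl. Probab.}, 27, 598--610.

\bibitem[Burridge and Taylor(2006)]{Burridge}
Burridge, P. and Taylor, A.~M.~R. (2006). Additive outlier detection via extreme-value theory. \emph{J. Time Ser. Anal.}, 27, 685--701.

\bibitem[David and Nagaraja(2003)]{David}
David, H.~A. and Nagaraja, H.~N. (2003). \emph{Order Statistics}, 3rd ed. Wiley.

\bibitem[Doukhan et~al.(2015)]{Doukhan}
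Doukhan, P., Jakubowski, A. and Lang, G. (2015). Phantom distribution functions for some stationary sequences. \emph{Extremes}, 18, 697--725. arXiv:1509.05449.

\bibitem[Hansen et~al.(1999)]{Hansen}
Hansen, M.~B., Baddeley, A.~J. and Gill, R.~D. (1999). First contact distributions for spatial patterns: regularity and estimation. \emph{Adv. Appl. Probab.}, 31, 15--33.

\bibitem[Kac(1947)]{Kac}
Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.}, 53, 1002--1010.

\bibitem[Kharin(2026)]{Kharin}
Kharin, A. (2026). Robust model order selection via dithered differential step-down thresholding. arXiv:2608.29868.

\bibitem[M\'ori(2000)]{Mori}
M\'ori, T.~F. (2000). On the multiplicity of the sample maximum and the longest head run. \emph{Period. Math. Hungar.}, 41, 195--212.

\bibitem[Passemier and Yao(2012)]{Passemier}
Passemier, D. and Yao, J.-F. (2012). On determining the number of spikes in a high-dimensional spiked population model. \emph{Random Matrices Theory Appl.}, 1, 1150002.
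\end{thebibliography}

\end{document}
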